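# THE SPEED OF ADVERSARIAL TRAINING: A SHARP CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On linearly separable data with margin $\gamma$, adversarial training with $l_2$ radius $0<\varepsilon<\gamma$ converges in direction to the hard margin SVM. We characterize the speed of this convergence on every dataset. It is faster than $1/\log t$ if and only if the mean of the support vectors is parallel to the SVM solution. The error is then $O((\log t)^{-\gamma/(\gamma-\varepsilon)})$, and this exponent is optimal. On all other datasets the error has order $1/\log t$ or $\log\log t/\log t$. For the logistic loss with any constant step size, we find the leading constants in these two cases and expand the iterates up to a vanishing error. The expansion does not depend on the initialization, and on every dataset the directions of any two runs merge at the rate $(\log t)^{-\gamma/(\gamma-\varepsilon)}$. The three-way classification and the expansion extend to other curved perturbation sets.

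## 1 INTRODUCTION

Adversarial training (Madry et al., 2018) is a standard defense against small perturbations of the input. For a linear classifier it minimizes

$$\mathcal L(w)=\frac1N\sum_{i=1}^N\max_{\|x-x_i\|\le\varepsilon}\ell(y_iw^Tx).\tag{1}$$

When $\varepsilon$ is below the margin $\gamma$, gradient descent (GD) on (1) has the same limiting direction as standard training. We ask whether the adversary changes the speed.

The paper *The Effect of Adversarial Training: A Theoretical Characterization*, cited as [EAT], proposes an answer. Its Theorem 1 writes the trajectory as an $O(\log t)$ multiple of the SVM solution plus an $o(\log t)$ residual. It then states that the directional error of gradient flow is

$$O\big((\log t)^{-(1+\varepsilon^*)}\big),\qquad \varepsilon^*=|S|\varepsilon(\gamma-\varepsilon)/N,\tag{2}$$

where $S$ is the set of support vectors. Its bound for GD has an additional term $O(\eta)$, where $\eta$ is the step size.

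We show that the speed depends on a property of the support vectors that we call *balance*. On balanced data we replace $\varepsilon^*$ by the optimal value $\varepsilon/(\gamma-\varepsilon)$ and remove the $O(\eta)$ term (Theorems 1 and 2). On all other data (2) is false, and we give the correct rate (Theorem 1). For every dataset we replace the $o(\log t)$ residual by an explicit expansion (Theorem 3). Finally, we show that the fast rate does hold on every dataset for the distance between two runs (Theorem 4).

### 1.1 RELATED WORK

For standard training, Soudry et al. (2018) prove the rate $O(1/\log t)$ on almost every dataset and $O(\log\log t/\log t)$ on all datasets. They use a sequence of nested SVM problems to expand the iterates in iterated logarithms with a bounded residual. They identify the limit of that residual for generic data spanned by the support vectors. Our construction in Section 4.1 adapts their nested problems. Ji & Telgarsky (2021) bound the residual using the minimizer of the function called $Z$ below. Wu et al. (2023) allow any constant step size on non-degenerate data.

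For adversarial training with a fixed radius, Li et al. (2020) prove directional error $O(1/\sqrt{\log t})$ for small steps. For $l_2$ attacks they also bound the residual under a spanning condition on the support vectors. The closest recent result is by Feng & Paudice (2026). They prove $O(\log\log t/\log t)$ for the logistic loss with any constant step size under $l_\infty$ attacks, give a dataset attaining this rate, and remark that their analysis extends to $l_p$ attacks. These bounds do not decide which rate holds on a given dataset, and none is faster than $1/\log t$. Our Lemma 1 uses two observations from this line of work: every update is positively correlated with the limiting direction (Li et al.), and the progress in that direction bounds the smallest margin from above (Wu et al.; Feng & Paudice).

Polynomial rates can be obtained by tuning the radius to the horizon or target margin (Charles et al., 2019; Li et al., 2020), or by normalization and momentum (Wang et al., 2023). We keep the radius and the step size fixed, as [EAT] does.

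Our reduced dynamics resemble gradient flow with a vanishing Tikhonov term, which is known to select a minimum norm minimizer (Cominetti et al., 2008). That result does not apply directly here, in part because the reduced objective may have no minimizer.

## 2 NOTATIONS AND ASSUMPTIONS

**Notations.** We absorb the labels into the data $x_i\in\mathbb R^d$, $d\ge2$. The norm $\|\cdot\|$ is Euclidean. We write $f\sim g$ if $f=(1+o(1))g$, and $f\asymp g$ if the ratio lies between two positive constants. Put $L_1=\log t$ and $L_{k+1}=\log L_k$.

We allow the constraint in (1) to use any norm. Let $\|\cdot\|_*$ be its dual, and put

$$\sigma(w)=\varepsilon\|w\|_*,\qquad m_i(w)=x_i^Tw-\sigma(w),\qquad g=-\ell'.$$

GD starts from an arbitrary $w_0$ and follows

$$w_{t+1}=w_t+\frac\eta N\sum_{i=1}^Ng(m_i(w_t))(x_i-\zeta_t),\qquad \zeta_t\in\partial\sigma(w_t).\tag{3}$$

Throughout, the data are $\varepsilon$-strongly linearly separable, meaning that $a=\max_{\|w\|\le1}\min_im_i(w)>0$. Let $u$ be the maximizer, and define

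$$\theta_t=\Big\|\frac{w_t}{\|w_t\|}-u\Big\|,\qquad S=\{i:m_i(u)=a\}.$$

We decompose vectors as $w=\rho u+h$ with $h\perp u$.

**Assumption 1.** *The loss is convex and $C^1$, and $c_1e^{-m}\le g(m)\le c_2e^{-m}$ for all $m\ge0$, where $c_1,c_2>0$.*

We call the tail *tight* if also $g(m)\sim e^{-m}$ as $m\to\infty$. The logistic and exponential losses have tight tails.

**Assumption 2.** *Along the run, $\sup_{t,i}g(m_i(w_t))<\infty$.*

These two assumptions follow from those of [EAT]. For the logistic loss they hold for every $\eta>0$ and every $w_0$.

**Assumption 3.** *The function $\sigma$ is $C^3$ near $u$, and $K=\nabla^2\sigma(u)/a$ has smallest eigenvalue $\kappa>0$ on $u^\perp$.*

This always holds for $l_2$ and ellipsoidal attacks. It holds for $l_p$ attacks with $1<p<\infty$ when no coordinate of $u$ vanishes. By homogeneity, $Ku=0$.

For $i\in S$, put $z_i=x_i-\nabla\sigma(u)-au\in u^\perp$, and let $Z(h)=\sum_{i\in S}e^{-z_i^Th}$. The optimality condition for $u$ is

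$$0\in\operatorname{conv}\{z_i:i\in S\}.\tag{4}$$

For $l_2$ attacks, $u$ is the SVM direction, $S$ indexes its support vectors, and

$$a=\gamma-\varepsilon,\qquad z_i=x_i-\gamma u,\qquad K=\kappa(I-uu^T),\qquad \kappa=\frac{\varepsilon}{\gamma-\varepsilon}.$$

**Definition 1.** *The data are **balanced** if $\sum_{i\in S}z_i=0$. They are **degenerate** if no combination of the $z_i$, $i\in S$, with all coefficients positive is zero.*

Balanced data are non-degenerate. For $l_2$ attacks, balance means that the mean of the support vectors is parallel to $u$.

## 3 ADVERSARIAL TRAINING BEATS $1/\log t$ EXACTLY ON BALANCED DATA

We begin with a coarse localization, which needs no descent property of the loss. It is proved in Appendix A.

**Lemma 1.** *Under Assumptions 1–3, $\rho_t$ increases strictly to infinity. There are constants $B,R_0$, independent of $w_0$, such that for every $R\ge R_0$ the convex set*

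$$\Omega_R=\{\rho u+h:\rho\ge R,\ \|h\|^2\le B\rho\}$$

*is invariant under (3) and contains all but finitely many iterates.*

The following is our main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

**(a)** *If the data are balanced, then $\theta_t=O((\log t)^{-1-\kappa})$. For $l_2$ attacks this reads*

$$\theta_t=O\big((\log t)^{-\gamma/(\gamma-\varepsilon)}\big).$$

**(b)** *If the data are neither balanced nor degenerate, then $0<\limsup_t\theta_t\log t<\infty$. If the tail is tight, then*

$$\theta_t\sim\frac{a\|h_*\|}{\log t},$$

*where $h_*\neq0$ minimizes $h^TKh$ among the minimizers of $Z$ on $u^\perp$.*

**(c)** *If the data are degenerate, then, with $v_2\ne0$ given by (5) below,*

$$\theta_t\sim a\|v_2\|\frac{\log\log t}{\log t}.$$

*In particular, $\theta_t=o(1/\log t)$ if and only if the data are balanced. The same conclusions hold for gradient flow.*

The next theorem identifies the balanced datasets on which the exponent in (a) is attained.

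**Theorem 2.** *Consider $l_2$ attacks, the logistic loss, any $\eta>0$, and balanced data.*

**(a)** *If the support vectors do not span $\mathbb R^d$, then $(\log t)^{\gamma/(\gamma-\varepsilon)}\theta_t$ has a finite positive limit for Lebesgue almost every $w_0$.*

**(b)** *If they span $\mathbb R^d$, then $\theta_t=O(t^{-\beta})$ for every $w_0$ and every $0<\beta<\min\{\nu/a^2,\Delta/a\}$.*

*Here $\nu>0$ is the smallest eigenvalue of $\Sigma=|S|^{-1}\sum_{i\in S}z_iz_i^T$ on the span of the $z_i$, and $\Delta=\min_{i\notin S}x_i^Tu-\gamma>0$. Empty minima are $+\infty$.*

The proofs are in Appendices C and D. We compare these theorems with (2) for $l_2$ attacks.

- We have $\kappa/\varepsilon^*=N/(|S|(\gamma-\varepsilon)^2)$, which exceeds $1$ whenever all $\|x_i\|\le1$. The exponent $\kappa$ tends to infinity as $\varepsilon\uparrow\gamma$, whereas $\varepsilon^*$ peaks at $\varepsilon=\gamma/2$.
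- The rate (2) fails on every unbalanced dataset. Its proof uses $x_i^Th\le0$ for all $i\in S$, but (4) guarantees this for only one index.
- A dataset with one support vector is balanced. If $i\ne j$ lie in $S$, balance forces the nontrivial polynomial equation $(x_i-x_j)^T\sum_{l\in S}x_l=0$. Thus almost every dataset with several support vectors is unbalanced.
- In cases (b) and (c), $h_*$ and $v_2$ do not depend on $\varepsilon$. The radius enters the leading term only through the factor $\gamma-\varepsilon$.

## 4 ADVERSARIAL TRAINING WHEN THE DATA NEED NOT BE BALANCED

### 4.1 THE EXPANSION OF THE ITERATES

Start with $W_0=u^\perp$, $T_1=S$ and $v_1=0$. Let $P_k$ denote the orthogonal projection onto $W_k$. At level $k\ge1$, call $\alpha\in[0,\infty)^{T_k}$ a *multiplier* if

$$P_{k-1}\Big(\sum_{i\in T_k}\alpha_iz_i-Kv_k\Big)=0.$$

Let $S_k$ be the union of the supports of all multipliers, and set

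$$A_k=T_k\setminus S_k,\qquad W_k=\{v\in W_{k-1}:z_i^Tv=0\text{ for }i\in S_k\}.$$

If $A_k$ is empty, stop and put $M=k$. Otherwise define

$$v_{k+1}=\arg\min\{v^TKv:v\in W_k,\ z_i^Tv\ge1\text{ for }i\in A_k\}\tag{5}$$

and $T_{k+1}=\{i\in A_k:z_i^Tv_{k+1}=1\}$. Lemma 2 shows that this construction is well defined and terminates. The data are non-degenerate exactly when $M=1$, in which case we set $v_2=0$.

**Theorem 3.** *Under Assumptions 1–3,*

$$w_t=\frac ua\log t+\sum_{k=2}^Mv_k(L_k-L_{k+1})+O(1).\tag{6}$$

*If the tail is tight, the $O(1)$ term converges to a vector $b$ that does not depend on $w_0$. With $\omega_i=\frac\eta Ne^{-(au+z_i)^Tb}$, this vector is the unique solution of*

$$\sum_{i\in S_1}\omega_i=\frac1{a^2},\qquad P_{k-1}\Big(\sum_{i\in S_k}\omega_iz_i-Kv_k\Big)=0\quad(1\le k\le M),\qquad P_M(Kb+v_2)=0.\tag{7}$$

*The same holds for gradient flow, with $\eta=1$.*

The proof is in Appendices B and C. Two features of (6) come from the curvature of the perturbation set. First, each $L_k$ with $k\ge2$ is accompanied by $-L_{k+1}$, a correction absent from the expansion of Soudry et al. Second, no spanning condition is needed to determine $b$. Standard training, in contrast, never changes the component of $w_0$ orthogonal to the data.

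### 4.2 ADVERSARIAL TRAINING FORGETS ITS INITIALIZATION

The fast rate of Theorem 1(a) holds on all datasets if we compare two runs with each other.

**Theorem 4.** *Consider $l_2$ attacks and a $C^2$ loss satisfying Assumption 1, with $\ell''(m)\ge ce^{-m}$ for some $c>0$ and all large $m$. Let $w_t,\bar w_t$ be two runs with the same step size, both satisfying Assumption 2. Then*

$$\|w_t-\bar w_t\|=O\big((\log t)^{-\frac{\varepsilon}{\gamma-\varepsilon}}\big),\qquad\Big\|\frac{w_t}{\|w_t\|}-\frac{\bar w_t}{\|\bar w_t\|}\Big\|=O\big((\log t)^{-\frac{\gamma}{\gamma-\varepsilon}}\big).$$

The proof is in Appendix E. Thus the slow part of the error on unbalanced data is a bias shared by all runs.

## 5 EXAMPLES

All four regimes occur with two points in the plane. Take $l_2$ attacks, the logistic loss and $0<\varepsilon<1$. Each dataset below has $u=(1,0)$, $\gamma=1$ and $a=1-\varepsilon$. The entries follow from Theorems 1 and 2.

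| Data | Type | Directional error |
|---|---|---|
| $(1,1),(1,-1)$ | balanced, support vectors span | $O(t^{-\beta})$ for all $\beta<a^{-2}$ |
| $(1,0),(2,1)$ | balanced, one support vector | $\asymp(\log t)^{-1/a}$ for almost every $w_0$ |
| $(1,1),(1,-2)$ | unbalanced, non-degenerate | $\sim a\log2/(3\log t)$ |
| $(1,0),(1,1)$ | degenerate | $\sim a\log\log t/\log t$ |

In the third row, $Z(h)=e^{-h}+e^{2h}$ is minimized at $h_*=-\frac13\log2$. This is an explicit counterexample to (2). In the fourth row, Theorem 3 gives, for every initialization,

$$w_t=\Big(\frac1a\log\frac{\eta a^2t}{2},\ \ \log\log t-\log\log\log t-\log(\varepsilon a)\Big)+o(1).$$

## 6 CONCLUSION

With a fixed $l_2$ radius below the margin, adversarial training beats $1/\log t$ exactly on balanced data, where the optimal exponent is $\gamma/(\gamma-\varepsilon)$. On other data the same exponent bounds the dependence on the initialization, while the distance to the SVM direction is dominated by an explicit bias. Our results are asymptotic for each fixed dataset. They do not cover $l_1$ or $l_\infty$ attacks, and we prove optimality of the exponent only for $l_2$ attacks.

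## REFERENCES

[EAT] *The Effect of Adversarial Training: A Theoretical Characterization.* Manuscript.

Z. Charles, S. Rajput, S. Wright, D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.

R. Cominetti, J. Peypouquet, S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations*, 2008.

Y. Feng, A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

Y. Li, E. X. Fang, H. Xu, T. Zhao. Implicit bias of gradient descent based adversarial training on separable data. *ICLR*, 2020.

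A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

G. Wang, Z. Hu, C. Gentile, V. Muthukumar, J. Abernethy. Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544, 2023.

J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

## A PROOF OF LEMMA 1

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. At a point $w$, with $\zeta\in\partial\sigma(w)$, put

$$\delta=\frac\eta N\sum_jg(m_j),\qquad p_i=\frac{g(m_i)}{\sum_jg(m_j)},\qquad \xi_i=x_i-\zeta.$$

The update is $w^+=w+\delta\sum_ip_i\xi_i$. Since $\zeta^Tw=\sigma(w)$ and $\zeta^Tu\le\sigma(u)$, we have $\xi_i^Tw=m_i$ and $\xi_i^Tu\ge a$. Also $\|\xi_i\|\le G$ for a constant $G$.

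It follows that $\rho^+-\rho\ge a\delta>0$. If $\sum_t\delta_t$ were finite, then $w_t$ would converge and $\delta_t$ would have a positive limit, a contradiction. Hence $\rho_t\uparrow\infty$.

Suppose $\rho\ge0$. By (4), some $j\in S$ has $z_j^Th\le0$. As $\sigma(w)\ge\nabla\sigma(u)^Tw$, this gives $m_j\le a\rho+z_j^Th\le a\rho$. Since $g$ is nonincreasing, $\sum_jg(m_j)\ge c_1e^{-a\rho}$.

For every $i$ we have $\xi_i^Th\le m_i-a\rho$. Moreover $g(m_i)(m_i-a\rho)\le c_2e^{-a\rho}$. This is trivial if $m_i\le a\rho$, and otherwise follows from $ye^{-y}\le1$. Therefore $\sum_ip_i\xi_i^Th\le C_0:=Nc_2/c_1$, and

$$\|h^+\|^2-\|h\|^2\le2C_0\delta+G^2\delta^2\le\frac{2C_0+G^2\delta}{a}(\rho^+-\rho).\tag{8}$$

Assumption 2 bounds $\delta_t$, so $\|h_t\|^2=O(\rho_t)$. Then $m_i(w_t)\ge a\rho_t-G\|h_t\|\to\infty$, and $\delta_t\to0$. Set $B=1+(2C_0+G^2)/a$. By (8), $\|h_t\|^2\le C+(B-1)\rho_t\le B\rho_t$ for all large $t$.

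For $i\notin S$ and $j\in S$, we have $m_i-m_j=(x_i-x_j)^Tw\ge c\rho-C\|h\|$. So for large $R_0$, every point of $\Omega_{R_0}$ satisfies

$$\min_im_i\ge a\rho/2,\qquad \delta\le e^{-c\rho},\qquad \sum_{i\notin S}p_i\le e^{-c\rho}.\tag{9}$$

In particular $\delta\le1$ there, and (8) gives invariance. ∎

For gradient flow, the same inequalities give $d\rho/dt\ge a\delta$ and $d\|h\|^2/dt\le2C_0\delta$, with the same conclusions.

## B ORDER OF THE RESIDUAL

**Lemma 2.** *The construction in Section 4.1 is well defined and terminates. There are numbers $\alpha_i>0$ such that, for every $k\le M$,*

$$P_{k-1}Kv_k=\sum_{i\in S_k}\alpha_iP_{k-1}z_i,\qquad\text{and hence}\qquad P_kKv_k=0.\tag{10}$$

*Proof.* A nonzero multiplier exists at level 1 by (4). At a later level, one exists by the KKT conditions for (5), and it is nonzero because $v_k^TKv_k>0$. Averaging multipliers gives one, $\alpha$, whose support is $S_k\neq\emptyset$. This proves (10), and shows that the sets $T_k$ strictly decrease.

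Suppose (5) is infeasible. By Gordan's alternative, $\sum_{A_k}\beta_iP_kz_i=0$ for some nonzero $\beta\ge0$. Then $\sum_{A_k}\beta_iP_{k-1}z_i$ lies in the span of $\{P_{k-1}z_i:i\in S_k\}$. So $\beta$ extends to a real vector on $T_k$ with $\sum_{T_k}\beta_iP_{k-1}z_i=0$. Adding a small positive multiple of this vector to $\alpha$ gives a multiplier whose support meets $A_k$, a contradiction. Thus (5) is feasible, and it has a unique solution by Assumption 3. ∎

We next change the clock. Join consecutive iterates by segments and parametrize the resulting path by $s=\log\rho$. A dot denotes $d/ds$, and differential relations hold for almost every large $s$. On the segment starting at $w_t$, put $q_i=\rho\,p_i(w_t)/a$. For gradient flow, use the trajectory itself and evaluate $p_i$ at the current point.

**Lemma 3.** *Along the path,*

$$\dot h=\sum_{i\in S}q_iz_i-Kh+O\big(\|h\|^2/\rho+e^{-c\rho}\big),\qquad q_i\asymp\frac{\rho\,e^{-z_i^Th}}{aZ(h)}\quad(i\in S).\tag{11}$$

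*If the tail is tight, $\asymp$ can be replaced by $\sim$.*

*Proof.* Enlarge $R_0$ if necessary. By homogeneity and Taylor's theorem,

$$\nabla\sigma(w)=\nabla\sigma(u+h/\rho)=\nabla\sigma(u)+aKh/\rho+O(\|h\|^2/\rho^2).$$

With (9), this gives, uniformly on $\Omega_{R_0}$,

$$\frac{w^+-w}{\delta}=au+\sum_{i\in S}p_iz_i-\frac{aKh}\rho+O\big(\|h\|^2/\rho^2+e^{-c\rho}\big).\tag{12}$$

The two middle terms are bounded and lie in $u^\perp$. Dividing the $u^\perp$ component by the $u$ component gives $dh/d\rho$, and multiplying by $\rho$ gives $\dot h$. Each segment has length $O(e^{-c\rho})$, so we may replace $(\rho_t,h_t)$ by $(\rho,h)$ within the stated error.

The estimate for $q_i$ follows from Assumption 1, (9), and the identity $m_i-m_j=(z_i-z_j)^Th$ for $i,j\in S$. ∎

We use two standard facts.

*Comparison.* If $\phi\ge0$ is locally absolutely continuous and $\dot\phi\le-c$ for almost every large $s$ at which $\phi>C$, then $\phi\le C$ eventually.

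*Hoffman's bound* (Hoffman, 1952). The distance from a point to the solution set of a feasible finite linear system is at most a constant times the total violation of the constraints. For the cone $\mathcal C_k=\{v\in W_k:z_i^Tv\ge0\text{ for }i\in A_k\}$ and $f\in W_{k-1}$, this gives

$$\operatorname{dist}(f,\mathcal C_k)\le C\,\Gamma_k(f),\qquad \Gamma_k(f)=\sum_{i\in S_k}|z_i^Tf|+\sum_{i\in A_k}\max\{0,-z_i^Tf\}.\tag{13}$$

Put $\lambda_1=\rho$ and $\lambda_{k+1}=\log\lambda_k$. Then $\dot\lambda_2=1$, and $\dot\lambda_k\to0$ for $k\ge3$. Define

$$r_k=h-\sum_{j=2}^kv_j(\lambda_j-\lambda_{j+1}),\qquad r=r_M,\qquad D_k=S\setminus(S_1\cup\dots\cup S_{k-1}\cup T_k).$$

**Lemma 4.** *The remainder $r$ is bounded and $Z(h)\asymp1$. Moreover $q_i\asymp\lambda_k$ for $i\in S_k$, and $q_i\to0$ for $i\in D_M$.*

*Proof.* By Lemma 1, the error in (11) is $O(1)$. We first show by induction on $k$ that $(I-P_k)r_k$ is bounded.

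*Step 1: the first level.* Put $y_i=z_i^Th$ and $y_-=\max_{i\in S}(-y_i)$. By (4), $y_-\ge0$ and $Z(h)\ge1$. An index with $y_i>0$ has $q_iy_i\le C\rho e^{-y_i}y_i\le C\rho$. An index attaining $y_-$ has $q_i\ge c\rho$. The relation $\sum_{S_1}\alpha_iy_i=0$ gives $\Gamma_1(h)\le Cy_-$. Hence

$$\sum_{i\in S}q_iy_i\le\rho\,(C-c\,\Gamma_1(h)).$$

Let $n$ be $h$ minus its nearest point in $\mathcal C_1$. Then $z_i^Tn\le y_i$ for all $i\in S$. The gradient of $\frac12\operatorname{dist}(\cdot,\mathcal C_1)^2$ at $h$ is $n$, so (11) and (13) give

$$\tfrac12\tfrac d{ds}\|n\|^2=n^T\dot h\le\rho(C-c\|n\|)+C\sqrt\rho\,\|n\|.$$

By comparison, $n$ is bounded. Since $\mathcal C_1\subset W_1$, so is $(I-P_1)h$. Also $y_i\ge-C$ for all $i\in S$, so $Z(h)\asymp1$.

We now have $q_i\asymp\exp(\lambda_2-z_i^Th)$. If $i\in T_k$, then $z_i^Tv_j=1$ for $2\le j\le k$, and the sum in the definition of $r_k$ telescopes:

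$$z_i^Th=z_i^Tr_k+\lambda_2-\lambda_{k+1}.$$

If $i\in D_k$, then $i\in A_{j-1}\setminus T_j$ for some $2\le j\le k$. In that case $z_i^Tv_j>1$, and

$$z_i^Th=z_i^Tr_k+\lambda_2+(z_i^Tv_j-1)\lambda_j+O(\lambda_{j+1}).$$

Consequently, for every $k\le M$,

$$q_i\asymp\lambda_ke^{-z_i^Tr_k}\quad(i\in T_k),\qquad q_i\le Ce^{-c\lambda_k-z_i^Tr_k}\quad(i\in D_k).\tag{14}$$

*Step 2: a level $2\le k\le M$.* Put $f=P_{k-1}r_k$ and $y_i=z_i^Tf$. The induction hypothesis and $v_k\in W_{k-1}$ give $r_k=f+O(1)$. So (14) holds with $y_i$ in place of $z_i^Tr_k$.

Define $\tilde q_i=q_i-\alpha_i(\lambda_k-\lambda_{k+1})$ on $S_k$, and $\tilde q_i=q_i$ on $A_k$. For $j<k$, the projection $P_{k-1}$ annihilates $Kv_j$ and every $z_i$ with $i\in S_j$. Projecting (11) and using (10), we obtain

$$\dot f=P_{k-1}\Big(\sum_{T_k}\tilde q_iz_i+\sum_{D_k}q_iz_i-Kf\Big)+O(1).\tag{15}$$

For large $s$, (14) gives the following upper bounds on $\tilde q_iy_i/\lambda_k$.

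| | $y_i\ge0$ | $y_i<0$ |
|---|---|---|
| $i\in S_k$ | $C-\alpha_iy_i/2$ | $(ce^{-y_i}-\alpha_i)y_i\le C+y_i$ |
| $i\in A_k$ | $C$ | $cy_i$ |

Summing these bounds, and using (14) on $D_k$, yields

$$\sum_{T_k}\tilde q_iy_i\le\lambda_k(C-c\,\Gamma_k(f)),\qquad \sum_{D_k}q_iy_i\le C.\tag{16}$$

The inner product of (15) with $f$ now gives $\frac d{ds}\|f\|^2\le C\lambda_k-\kappa\|f\|^2$. Since $\lambda_k$ increases, $\phi=\|f\|^2/\lambda_k$ satisfies $\dot\phi\le C-\kappa\phi$. Thus $\|f\|=O(\sqrt{\lambda_k})$, and (14) shows that $q_i\to0$ on $D_k$.

Let $n\in W_{k-1}$ be $f$ minus its nearest point in $\mathcal C_k$. On $S_k$ we have $z_i^Tn=y_i$. On $A_k$ we have $z_i^Tn\le y_i$ and $\tilde q_i>0$. So (13), (15) and (16) give

$$\tfrac12\tfrac d{ds}\|n\|^2\le\lambda_k(C-c\|n\|)+C\sqrt{\lambda_k}\,\|n\|.$$

Hence $n$ is bounded. Since $\mathcal C_k\subset W_k$, so is $(I-P_k)r_k$. This completes the induction.

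*Step 3: the remaining directions.* Put $f=P_Mr$, so that $r=f+O(1)$. Since $T_M=S_M$, projecting (11) gives

$$\dot f=P_M\Big(\sum_{D_M}q_iz_i-Kr-v_2\Big)+O(\|h\|^2/\rho)+o(1).\tag{17}$$

By (14), $q_iz_i^Tf\le C$ on $D_M$. Therefore $\frac12\frac d{ds}\|f\|^2\le C+C\|f\|-\kappa\|f\|^2$, and $r$ is bounded. The claims about $q_i$ follow from (14), because $z_i^Tr_k=z_i^Tr$ for $i\in S_k$. ∎

In particular $\|h\|=O(\log\rho)$, so the error in (11) tends to zero.

**Lemma 5.** *If the tail is tight, then $r$ converges to a vector $r_*$, and $Z(h)\to Z_*=\sum_{S_1}e^{-z_i^Tr_*}$. Moreover,*

$$P_{k-1}\Big(\sum_{i\in S_k}\frac{e^{-z_i^Tr_*}}{aZ_*}z_i-Kv_k\Big)=0\quad(1\le k\le M),\qquad P_M(Kr_*+v_2)=0.\tag{18}$$

*Proof.* Let $E_k=P_{k-1}-P_k$, the projection onto the span of $\{P_{k-1}z_i:i\in S_k\}$, and put $f_k=E_kr$. For $i\in S_k$,

$$z_i^Tr=z_i^T(f_1+\dots+f_k),\qquad q_i\sim\frac{\lambda_ke^{-z_i^Tr}}{aZ(h)}.$$

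For $i\in S\setminus S_1$ we have $e^{-z_i^Th}\asymp q_i/\rho\to0$. So convergence of $f_1$ will imply that $Z(h)$ converges to the stated $Z_*$.

Suppose $f_j\to f_j^*$ for all $j<k$, and apply $E_k$ to (11). The terms from earlier levels vanish. By Lemma 4, the terms from later levels and from $D_M$ are $o(\lambda_k)$. Hence

$$\dot f_k=\sum_{S_k}q_iE_kz_i-\lambda_kE_kKv_k+o(\lambda_k)=\frac{\lambda_k}{aZ(h)}\big(-\nabla\Phi_k(f_k)+o(1)\big),$$

where, on the range of $E_k$,

$$\Phi_k(f)=\sum_{i\in S_k}e^{-z_i^T(f_1^*+\dots+f_{k-1}^*+f)}+aZ_*v_k^TKf.$$

For $k=1$ the last term is omitted.

By (10), the linear term is a positive multiple of $\sum_{S_k}\alpha_iz_i^Tf$. This is also true for $k=1$, where both are zero. Thus $\Phi_k$ is a sum of coercive functions of the variables $z_i^Tf$, each with positive second derivative. These variables determine $f$ in the range of $E_k$. So $\Phi_k$ has a unique minimizer $f_k^*$ and is strongly convex on bounded sets. As $f_k$ is bounded,

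$$\tfrac12\tfrac d{ds}\|f_k-f_k^*\|^2\le\frac{\lambda_k}{aZ(h)}\big(-c\|f_k-f_k^*\|^2+o(1)\big).$$

Comparison, with an arbitrarily small threshold, gives $f_k\to f_k^*$. The equation $\nabla\Phi_k(f_k^*)=0$ is the $E_k$ component of the $k$th equation in (18). Its $P_k$ component holds by (10).

Finally, (17) becomes $\dot f=-P_M(Kf+K\sum_kf_k^*+v_2)+o(1)$. Since $P_MK$ is positive definite on $W_M$, the vector $f$ converges to the equilibrium of this linear equation. This gives the last equation in (18). ∎

## C PROOFS OF THEOREMS 1 AND 3

*Proof of Theorem 3.* It remains to express $\rho_t$ in terms of $t$. By Taylor's theorem,

$$m_i(w)=a\rho+z_i^Th+O(\|h\|^2/\rho)\qquad(i\in S).\tag{19}$$

Together with (9) and Lemma 4, this gives $\delta_t\asymp e^{-a\rho_t}$. By (12), $\rho_{t+1}-\rho_t\sim a\delta_t\to0$. Hence

$$e^{a\rho_{t+1}}-e^{a\rho_t}\sim a^2\delta_te^{a\rho_t}\asymp1.$$

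For gradient flow, the left side is replaced by $\frac d{dt}e^{a\rho}$. Summing or integrating gives

$$a\rho_t=\log t+O(1),\qquad \delta_t\asymp1/t.\tag{20}$$

Thus $\lambda_2=L_2-\log a+o(1)$, and $\lambda_k=L_k+o(1)$ for $k\ge3$. Lemma 4 now proves (6).

If the tail is tight, then $\delta_te^{a\rho_t}\to\eta Z_*/N$. It follows that $e^{a\rho_t}\sim a^2\eta Z_*t/N$ and $\delta_t\sim1/(a^2t)$. The remainder in (6) therefore converges to

$$b=\frac ua\log\frac{a^2\eta Z_*}{N}+r_*-v_2\log a.$$

For this $b$, we have $\omega_i=e^{-z_i^Tr_*}/(a^2Z_*)$ on $S_1$, and $\omega_i=e^{-z_i^Tr_*}/(aZ_*)$ on $S_k$ for $k\ge2$. So (7) follows from (18), $Ku=0$ and $P_MKv_2=0$.

For uniqueness, the equation with $k=1$ determines $E_1b$ by strict convexity. The scalar equation then determines $u^Tb$. The equations with $k=2,\dots,M$ successively determine $E_kb$, again by strict convexity. The last equation determines $P_Mb$. ∎

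*Proof of Theorem 1.* Since $h_t/\rho_t\to0$, (20) gives $\theta_t\sim a\|h_t\|/\log t$. Part (c) follows from (6). In parts (a) and (b), $M=1$ and $h=r$ is bounded.

**(a)** For $i\in S$ we can write $m_i(w_t)=\bar m+y_i$, where $y_i=z_i^Th_t$ and $\bar m$ does not depend on $i$. Balance gives $\sum_Sy_i=0$. Since $g$ is nonincreasing,

$$\sum_Sg(\bar m+y_i)y_i=\sum_S\big(g(\bar m+y_i)-g(\bar m)\big)y_i\le0.$$

On the segment starting at $w_t$, we have $\|h-h_t\|=O(e^{-c\rho})$. So (11) and the boundedness of $h$ give

$$\tfrac d{ds}\|h\|^2\le-(2\kappa-Ce^{-s})\|h\|^2+C\exp(-ce^s).$$

By Gronwall's inequality, $\|h\|=O(e^{-\kappa s})=O(\rho^{-\kappa})$, which proves (a).

**(b)** For a tight tail, (18) says that $\nabla Z(r_*)=0$ and $P_1Kr_*=0$. The minimizers of $Z$ on $u^\perp$ form the affine space $r_*+W_1$, so $r_*=h_*$. This vector is nonzero because $\nabla Z(0)=-\sum_Sz_i\ne0$.

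For a general tail, we must show that $h$ does not tend to zero. Suppose it does. Put $\psi=-\log g$. This function is nondecreasing, and $\psi(m)=m+O(1)$ for $m\ge0$. Fix $0<\tau<1$. By (19), for large $\rho$ all the margins $m_i(w_t)$, $i\in S$, lie within $\tau$ of $a\rho$. Hence, for $i,j\in S$,

$$|p_i-p_j|\le|\log p_i-\log p_j|\le\psi(a\rho+\tau)-\psi(a\rho-\tau).$$

For large $R$, integration and monotonicity give

$$\int_R^{R+1}|p_i-p_j|\,d\rho\le\frac{2\tau}a\big(\psi(aR+a+\tau)-\psi(aR-\tau)\big)\le C\tau.$$

Since $\tau$ is arbitrary and $\sum_Sp_i\to1$, we get $\int_R^{R+1}p_i\,d\rho\to1/|S|$. By (11), $dh/d\rho=a^{-1}\sum_Sp_iz_i+o(1)$. So the increment of $h$ over $R\le\rho\le R+1$ tends to $(a|S|)^{-1}\sum_Sz_i\ne0$. This contradicts $h\to0$. ∎

## D PROOF OF THEOREM 2

We first record an estimate valid for every $l_2$ run in $\Omega_{R_0}$. By (12), $\rho_{t+1}-\rho_t=a\delta_t(1+O(1/\rho_t))$. Also $\|w_t\|=\rho_t(1+O(1/\rho_t))$. Therefore

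$$\frac{\varepsilon\delta_t}{\|w_t\|}=\kappa\log\frac{\rho_{t+1}}{\rho_t}+O\Big(\frac{\rho_{t+1}-\rho_t}{\rho_t^2}\Big).\tag{21}$$

The errors are absolutely summable, with a bound that is uniform over starting points in $\Omega_{R_0}$. The same formula holds for $-\log(1-\varepsilon\delta_t/\|w_t\|)$.

For balanced data, $W_1$ is the orthogonal complement of the span of the support vectors. Write $h_t=f_t+P_1w_t$, where $f_t$ lies in the span of the $z_i$.

*Step 1: $f_t$ decays polynomially.* By the proof of Theorem 1(a), $f_t\to0$. The logistic loss has $g'/g\to-1$ at infinity, so

$$g(\bar m+z_i^Tf_t)=g(\bar m)\big(1-z_i^Tf_t+o(\|f_t\|)\big).$$

Balance then gives $\sum_Sp_iz_i=-\Sigma f_t+o(\|f_t\|)$. Since $h_t$ is bounded, (20) gives $\sum_{i\notin S}p_i=O(t^{-\Delta/a})$. Recall that $\delta_t\sim1/(a^2t)$.

Choose $0<\beta<\beta'<\min\{\nu/a^2,\Delta/a\}$. Projecting (3) gives, for large $t$,

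$$\|f_{t+1}\|\le(1-\beta'/t)\|f_t\|+Ct^{-1-\beta}.$$

By induction, $\|f_t\|=O(t^{-\beta})$. This proves (b), where $W_1=\{0\}$.

*Step 2: the component in $W_1$.* Assume now that $W_1\neq\{0\}$. First take $w_0\in\Omega_R$ with $R$ large. Projecting (3) gives exactly

$$P_1w_{t+1}=\Big(1-\frac{\varepsilon\delta_t}{\|w_t\|}\Big)P_1w_t+F(w_t),\qquad F(w)=\frac\eta N\sum_{i\notin S}g(m_i(w))P_1x_i.$$

Put $\Pi_t=\prod_{j<t}(1-\varepsilon\delta_j/\|w_j\|)$. By (21), $\Pi_t\asymp(\rho_0/\rho_t)^\kappa$ uniformly, and $\rho_t^\kappa\Pi_t$ has a positive limit. By (9), $\|F\|\le C\delta e^{-c\rho}$. Hence

$$\frac{P_1w_t}{\Pi_t}\longrightarrow P_1w_0+\Psi(w_0),\qquad \Psi(w_0)=\sum_{j\ge0}\frac{F(w_j)}{\Pi_{j+1}}.$$

By Step 1 and (20), the conclusion of (a) holds unless $w_0$ belongs to

$$\mathcal N=\{w\in\Omega_R:P_1w+\Psi(w)=0\}.$$

*Step 3: $\mathcal N$ is null.* Since $|g'|\le g$, on $\Omega_R$ we have

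$$0\preceq\eta\nabla^2\mathcal L\preceq C\delta I\preceq I,\qquad \|\nabla(\delta/\|w\|)\|\le C\delta,\qquad \|\nabla F\|\le C\delta e^{-c\rho}.$$

The first bound gives $\|\partial w_j/\partial w_0\|\le1$. The second then gives $\|\nabla_{w_0}\log\Pi_{j+1}\|\le C\sum_{l\le j}\delta_l\le C\rho_j$. So every partial sum of $\Psi$ has derivative of norm at most

$$C\sum_j\delta_j\rho_j^{1+\kappa}e^{-c\rho_j}\le C\int_R^\infty\rho^{1+\kappa}e^{-c\rho}\,d\rho\le\frac12,$$

provided $R$ is large. As $\Omega_R$ is convex, $\Psi$ is $\frac12$-Lipschitz.

If $w,\bar w\in\mathcal N$ and $w-\bar w\in W_1$, then $\|w-\bar w\|=\|\Psi(w)-\Psi(\bar w)\|\le\frac12\|w-\bar w\|$, so $w=\bar w$. Thus the closed set $\mathcal N$ meets each translate of $W_1$ at most once. It is null by Fubini's theorem.

*Step 4: arbitrary initialization.* The GD map is real analytic on the connected set $\mathbb R^d\setminus\{0\}$. Its Jacobian determinant tends to $1$ along the ray through $u$, so it vanishes only on a null set. Elsewhere the map is a local diffeomorphism. Preimages of null sets are therefore null.

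Consequently, for almost every $w_0$, no iterate lies in $\mathcal N\cup\{0\}$. By Lemma 1 some iterate lies in $\Omega_R$, and Step 2 applies from that iterate on. ∎

## E PROOF OF THEOREM 4

Bars denote quantities of the second run. Fix a large $t$, and put $f=w-\bar w$, $n=w/\|w\|$ and $\bar n=\bar w/\|\bar w\|$. Direct calculation gives

$$(x_i-\varepsilon n)^Tf=m_i-\bar m_i-\varepsilon\|\bar w\|(1-n^T\bar n),$$

and the same identity holds with the two runs exchanged. Also

$$2\|w\|\|\bar w\|(1-n^T\bar n)=\|f\|^2-(\|w\|-\|\bar w\|)^2.$$

Let $\chi_t=\varepsilon\delta_t/\|w_t\|+\varepsilon\bar\delta_t/\|\bar w_t\|$. By (20), $\chi_t=O(1/(t\log t))$, and both steps have length $O(1/t)$. Expanding the square, we obtain

$$\begin{aligned}\|f_{t+1}\|^2={}&(1-\chi_t)\|f_t\|^2+\chi_t(\|w_t\|-\|\bar w_t\|)^2\\&+\frac{2\eta}N\sum_i\big(g(m_i)-g(\bar m_i)\big)(m_i-\bar m_i)+O(t^{-2}).\end{aligned}\tag{22}$$

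Every term of the sum is nonpositive. For $i\in S_1$, both margins are $\log t+O(1)$, by Lemma 4, (19) and (20). The lower bound on $\ell''$ therefore shows that the sum is at most $-\frac ct\sum_{S_1}(m_i-\bar m_i)^2$.

We use this to absorb the second term of (22). Normalize the multiplier on $S_1$ to have sum one. Then $\sum_{S_1}\alpha_ix_i=\gamma u$, and

$$\sum_{S_1}\alpha_im_i(w)=a\|w\|-\gamma(\|w\|-u^Tw).$$

The gradient of $\|w\|-u^Tw$ is $w/\|w\|-u$. By Lemma 1 and (20), its norm is $O((\log t)^{-1/2})$ on the segment between $w_t$ and $\bar w_t$. Hence

$$(\|w_t\|-\|\bar w_t\|)^2\le C\sum_{S_1}(m_i-\bar m_i)^2+\frac{C\|f_t\|^2}{\log t}.$$

Since $\chi_t=o(1/t)$, substitution in (22) gives, for large $t$,

$$\|f_{t+1}\|^2\le\Big(1-\chi_t+\frac C{t\log^2t}\Big)\|f_t\|^2+\frac C{t^2}.$$

By (20) and (21), the product of the factors in parentheses from time $j$ to time $t$ is $O((\log j/\log t)^{2\kappa})$. As $\sum_jj^{-2}(\log j)^{2\kappa}<\infty$, we conclude that $\|f_t\|=O((\log t)^{-\kappa})$. The bound on the directions follows from $\|n-\bar n\|\le2\|f_t\|/\|w_t\|$ and $1+\kappa=\gamma/(\gamma-\varepsilon)$. ∎
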